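# EXACT ALMOST SURE BOUNDS AND SHARP ADAPTATION FOR QUANTILE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

> We find, with its exact constant, the smallest almost sure uniform error with which a positive Hölder quantile density can be estimated on an interior interval. The data are randomly right-censored, with continuous lifetime and censoring distributions. For smoothness $\beta\ge1/2$ the error obeys a law of the logarithm. For $\beta<1/2$ it obeys a law of the iterated logarithm and has order $(\log\log n/n)^{\beta/2}$. A single estimator, given neither the Hölder class nor the censoring distribution, attains the bound for every $\beta$ that is not an even integer. At even integers it attains the best constant available to estimators that converge faster at smooth quantile densities. For $\beta=2$ this constant is strictly larger.

*AMS subject classifications.* Primary 60F15; secondary 62G05, 62G20, 62G30.

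*Key words and phrases.* Quantile density function, random censorship, law of the logarithm, law of the iterated logarithm, sharp adaptation, optimal recovery.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent lifetimes with continuous distribution function $F$. Let $Y_1,Y_2,\dots$ be independent censoring times, independent of the lifetimes, with continuous distribution function $G$. All times are nonnegative. We allow $Y_i=\infty$, so that $G\equiv0$ means no censoring. One observes $T_i=\min(X_i,Y_i)$ and $\delta_i=I_{(X_i\le Y_i)}$ for $i\le n$.

Write $Q=F^{-1}$, $q=Q'$ and $S(t)=1-G(Q(t))$. Fix $J=[t_-,t_+]$ with $t_-<t_+$, and $J_\varepsilon=[t_--\varepsilon,t_++\varepsilon]\subset(0,1)$. Throughout we assume that

$$q\text{ exists and is continuous on }J_\varepsilon,\qquad q>0\text{ and }S>0\text{ on }J_\varepsilon. \tag{1.1}$$

Two variance functions will occur:

$$\sigma^2(t)=\frac{q^2(t)}{S(t)},\qquad v(t)=(1-t)^2\int_0^t\frac{du}{(1-u)^2S(u)}.$$

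Let $\widehat F_n$ be the Kaplan–Meier estimator and $\widehat Q_n$ its left-continuous inverse. For a smooth compactly supported $\varphi$, a bandwidth $h$ and a function $g$, put

$$\widehat q_{\varphi,h}(t)=\frac1h\int\varphi\Big(\frac{x-t}h\Big)\,d\widehat Q_n(x),\qquad g_{\varphi,h}(t)=\frac1h\int\varphi\Big(\frac{x-t}h\Big)g(x)\,dx. \tag{1.2}$$

Following the work of Stute (1982) on densities, Xiang (1994) proved under conditions on $G$, the kernel $K$ and the bandwidths that

$$\lim_{n\to\infty}\sqrt{\frac{nh_n}{2\log h_n^{-1}}}\ \sup_{t\in J}\frac{|\widehat q_{K,h_n}(t)-q_{K,h_n}(t)|}{\sigma(t)}=\|K\|\quad\text{a.s.}, \tag{1.3}$$

where $\|\cdot\|$ is the $L^2$ norm. He used (1.3) to optimize the bandwidth for almost sure uniform convergence. That optimization concerns one kernel, and the resulting bandwidth involves unknown derivatives of $q$. Two questions remain. What is the least almost sure uniform error among all estimators? Can it be reached without knowing how smooth $q$ is?

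Laws of the type (1.3) have functional and uniform-in-bandwidth versions; see Deheuvels and Mason (1992), Deheuvels and Einmahl (2000) and Viallon (2007). Other estimators of $q$ are studied by Chesneau, Dewan and Doosti (2016), Franguridi (2022) and Jacobsen and Neumeyer (2026). These results describe particular procedures.

For regression functions and densities in a known Hölder class, the exact minimax risk in the uniform norm is due to Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). Gaïffas (2007) uses a normalization that varies with the point, as we shall. Lepski (1992) showed that, for risks defined by a power of the uniform error, the exact constant cannot be retained when the Hölder exponent is unknown. See also Bertin (2005), and Tsybakov (1998) for Sobolev classes.

This article answers both questions for Hölder classes. For $\beta>0$ let $m=\lceil\beta\rceil-1$, $\gamma=1/(2\beta+1)$ and

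$$[g]_\beta=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{\beta-m}},\qquad A_\beta=\sup\{g(0):[g]_\beta\le1,\ \|g\|\le1\}, \tag{1.4}$$

the last supremum being over functions on $\mathbb R$. We show that the best almost sure error under the constraint $[q]_\beta\le L$ is

$$r_n(t)=\begin{cases}A_\beta L^\gamma\Big(\dfrac{2\gamma\sigma^2(t)\log n}{n}\Big)^{\beta\gamma},&\beta\ge\frac12,\\[3mm] 2^{\beta-1}L\Big(\dfrac{2v(t)\log\log n}{n}\Big)^{\beta/2},&0<\beta<\frac12.\end{cases} \tag{1.5}$$

The second line is larger, by a power of $n$, than the rate for a density of the same smoothness. The reason is that the sample locates the graph of $q$ only up to a horizontal displacement of order $n^{-1/2}$. The same scale separates two regimes in the strong laws of Deheuvels (1997) for local quantile processes.

Our main theorem is that one estimator attains (1.5) for all $L$, all continuous $G$ and all $\beta$ other than the even integers. At even integers we find the exact price of adaptation. Apart from those exponents, therefore, the loss discovered by Lepski is absent from the almost sure problem. We know of no earlier estimator, even in Gaussian white noise, that attains the Korostelev–Donoho constant with both $\beta$ and $L$ unknown. Ours is defined through compactness and diagonal arguments and is not offered as a practical algorithm.

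Section 2 states the results and constructs the estimator. Section 3 proves the lower bounds.

## 2. Main results

Let $[g]^*_\beta$ be the infimum of $[g-P]_\beta$ over polynomials $P$ of degree at most $\lfloor\beta\rfloor$. It differs from $[g]_\beta$ only for integer $\beta$, when it is half the essential oscillation of $g^{(\beta)}$. Define $A^*_\beta$ by (1.4) with $[g]^*_\beta$ in place of $[g]_\beta$, and $r_n^*$ by (1.5) with $A_\beta^*$ in place of $A_\beta$.

For an integer $k\ge2$, let $B_k$ be the compact set of those $\beta\in[\frac12,k]$ that are integers or lie at distance at least $1/k$ from the integers. Let $\mathcal K_k$ consist of the kernels $K\in C_c^\infty$ with $\int K=1$ and $\int x^jK=0$ for $1\le j\le k$. Put

$$b_\beta(K)=\sup\Big\{\Big|\int Kg-g(0)\Big|:[g]_\beta\le1\Big\}.$$

A function on an interval extends to $\mathbb R$ with the same seminorm, by continuing $g^{(m)}$ as a constant on each side. Hence, whenever the window lies in the domain of $g$,

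$$|g_{K,h}(t)-g(t)|\le[g]_\beta\,h^\beta\, b_\beta(K). \tag{2.1}$$

The first lemma is a form of the optimal recovery duality in Donoho (1994).

**LEMMA 2.1.** (i) *The suprema defining $A_\beta$ and $A_\beta^*$ are finite, and may be restricted to $g\in C_c^\infty$ with $\int g=0$. Unless $\beta$ is an even integer, $A_\beta^*=A_\beta$.*

(ii) *On $B_k$, the function $A^*_\beta$ is continuous, and $b_\beta(K)$ is bounded and upper semicontinuous for each $K\in\mathcal K_k$. Given $M,\eta>0$, there is a finite $\mathcal K\subset\mathcal K_k$ such that*

$$\min_{K\in\mathcal K}\{x\,b_\beta(K)+y\|K\|\}\le A_\beta^*x^\gamma y^{1-\gamma}+\eta,\qquad\beta\in B_k,\quad 0\le x,y\le M. \tag{2.2}$$

PROOF. (i) Let $[g]_\beta^*\le1$ and $\|g\|\le1$. On every unit interval, $g$ is a polynomial of degree at most $\lfloor\beta\rfloor$ plus a function whose derivatives up to that order are bounded by a constant. Norms on these polynomials are equivalent, so the same derivatives of $g$ are bounded by a constant. In particular the suprema are finite.

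Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi(0)=1$. By Leibniz's rule, multiplying $g$ by $\chi(x/D)$ increases either seminorm by $o(1)$ as $D\to\infty$. For $[g]^*_\beta$ with integer $\beta$, this uses $\operatorname{ess\,inf}g^{(\beta)}\le0\le\operatorname{ess\,sup}g^{(\beta)}$, which holds because $g\in L^2$. Now convolve with a narrow smooth probability density. Then remove the integral by subtracting a multiple of $D_1^{-1}\chi(x/D_1)$ with $D_1$ large, and renormalize. This proves the first assertion.

For odd $\beta$, the even part $g_e$ of $g$ satisfies $[g_e]_\beta\le[g]^*_\beta$, $\|g_e\|\le\|g\|$ and $g_e(0)=g(0)$. This proves the second.

(ii) We first show that for $\beta\le k$,

$$A_\beta^*=\inf_{K\in\mathcal K_k}\{b_\beta(K)+\|K\|\}. \tag{2.3}$$

The inequality $\le$ follows from $g(0)\le b_\beta(K)[g]_\beta^*+\|K\|\,\|g\|$. For the converse, let $A(R)$ be the analogue of $A^*_\beta$ for functions on $[-R,R]$. The derivative bounds above and the Arzelà–Ascoli theorem give $A(R)\to A_\beta^*$. Since $|g(0)|\le A(R)\max([g]_\beta^*,\|g\|)$ for functions on $[-R,R]$, the Hahn–Banach theorem provides $K\in L^2[-R,R]$ and $b\ge0$ with

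$$\Big|g(0)-\int Kg\Big|\le b\,[g]^*_\beta,\qquad b+\|K\|\le A(R).$$

This $K$ has the required moments up to order $\lfloor\beta\rfloor$. Approximate it in $L^2[-R,R]$ by a function in $C_c^\infty$ with the same moments up to that order. By Taylor's formula, $b$ increases arbitrarily little.

Next take $\varphi_j\in C_c^\infty$ with $\int x^i\varphi_j=I_{(i=j)}$ for $0\le i\le k$. A moment of order $j\in(\beta,k]$ is cancelled by adding a fixed multiple of $D^{-j-1}\varphi_j(x/D)$. This changes the norm by $o(1)$ and $b$ by $O(D^{\beta-j})$. Letting $D\to\infty$ proves (2.3).

After subtracting Taylor polynomials at zero, the Arzelà–Ascoli theorem shows that $b_\beta(K)$ is bounded and upper semicontinuous on $B_k$. By (2.3), $A^*_\beta$ is upper semicontinuous. By (i) it is also lower semicontinuous, because $[g]^*_\beta$ is continuous on $B_k$ for $g\in C_c^\infty$.

Finally, dilating $K$ in (2.3) gives $\inf_{\mathcal K_k}\{xb_\beta(K)+y\|K\|\}=A_\beta^*x^\gamma y^{1-\gamma}$ for $x,y\ge0$. Compactness of $B_k\times[0,M]^2$ yields (2.2). □

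Our main result follows. By Lemma 2.1, $r_n^*=r_n$ unless $\beta$ is an even integer.

**THEOREM 2.2.** *There are estimators $\widehat q_n$, depending only on the first $n$ observations and on $J$ and $\varepsilon$, with the following property. For all continuous $F$ and $G$ satisfying (1.1), and all $\beta,L>0$ such that $[q]_\beta\le L$ on $J_\varepsilon$,*

$$\limsup_{n\to\infty}\ \sup_{t\in J}\frac{|\widehat q_n(t)-q(t)|}{r_n^*(t)}\le1\quad\text{a.s.} \tag{2.4}$$

For the converse, fix $\beta$, $L$ and a continuous $G$. Let $\Theta$ be the set of positive functions $q$ on $[0,1]$ with $[q]_\beta\le L$ and $S(t_++\varepsilon)>0$, where $Q(t)=\int_0^tq$. With the uniform metric, $\Theta$ is a nonempty open subset of a complete space. A property holds for *generic* $q$ if it holds on a countable intersection of dense open subsets of $\Theta$. Such an intersection is dense, by Baire's theorem.

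**THEOREM 2.3.** *Let $\widetilde q_n$ be any sequence of estimators, possibly depending on $\beta$, $L$ and $G$.*

(i) *For generic $q\in\Theta$,*

$$\limsup_{n\to\infty}\ \sup_{t\in J}\frac{|\widetilde q_n(t)-q(t)|}{r_n(t)}\ge1\quad\text{a.s.} \tag{2.5}$$

(ii) *Let $\beta$ be an even integer. Suppose that $\sup_J|\widetilde q_n-q|=o_P((\log n/n)^{\beta\gamma})$ for every infinitely differentiable $q\in\Theta$. Then (2.5) holds for generic $q\in\Theta$ with $r_n^*$ in place of $r_n$.*

The estimators of Theorem 2.2 satisfy the hypothesis of (ii). Thus, for every $\beta>0$, the upper limit in (2.4) equals 1 for generic $q$.

REMARK. At $\beta=2$ adaptation has a real cost. The Epanechnikov kernel on $[-1.3,1.3]$ gives $A_2\le0.169+(0.6/1.3)^{1/2}<0.85$. On the other hand, let $g(x)=1-\frac34x^2$ for $|x|\le1/\sqrt3$ and $g(x)=\frac14(4/\sqrt3-|x|)_+^2$ otherwise. Then $[g]_2^*=1$ and $\|g\|^2<1.37$. Rescaling gives $A_2^*>1.37^{-2/5}>0.88$.

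We deduce Theorem 2.2 from a statement for fixed $n$. Let $k>\max(4,2/\varepsilon)$ be an integer. Call $(F,G,\beta,L)$ *$k$-regular* if, on $J_\varepsilon$,

$$[q]_\beta\le L,\qquad 1/k\le L\le k,\qquad 1/k\le q\le k,\qquad S\ge1/k,$$

and either $1/k\le\beta\le\frac12-1/k$, or $\beta\in B_k$ and $[q]_{1/2}\le k$. Divide $J$ into $k$ equal intervals $I$. For $t\in I$, let $r^*_{n,k}(t)$ be $r_n^*(t)$ with $\sigma(t)$ replaced by

$$\sigma_I=\sup_{u\in I}q(u)\,S(u+1/k)^{-1/2}.$$

**PROPOSITION 2.4.** *For each $k$ there are estimators $\widehat q_{n,k}$ and an integer $n_k$ such that, for $n\ge n_k$ and every $k$-regular quadruple,*

$$P\big(|\widehat q_{n,k}(t)-q(t)|\le(1+4/k)\,r^*_{n,k}(t)\text{ for all }t\in J\big)\ge1-(\log n)^{-1-1/k}.$$

PROOF OF THEOREM 2.2. Let $\mathcal N_k=\{\lceil(1+1/k)^j\rceil:j\ge1\}$. Choose increasing $N_k\in\mathcal N_k$ with $N_k\ge n_k$ and

$$\sum_{n\in\mathcal N_k,\ n\ge N_k}(\log n)^{-1-1/k}\le2^{-k}.$$

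For $N_k\le n<N_{k+1}$, put $\widehat q_n=\widehat q_{n',k}$, where $n'$ is the largest element of $\mathcal N_k$ not exceeding $n$.

A quadruple as in the theorem is $k$-regular for all large $k$. By the Borel–Cantelli lemma, the bound of Proposition 2.4 almost surely holds for all but finitely many of the pairs $(n',k)$ used. Since $n'/n\to1$ and $q$ and $S$ are continuous, $r^*_{n',k}/r^*_n\to1$ uniformly on $J$. □

The rest of this section proves Proposition 2.4. The integer $k$ is fixed. All constants and all $O$ and $o$ terms are uniform over $k$-regular quadruples.

**Strong embedding.** Put $E_n(u)=\widehat F_n(Q(u))$. We use the theorem of Major and Rejtő (1988), which is also quoted in Xiang [(1994), (2.10) and (2.14)]. For each $n$, on a suitable probability space with a Wiener process $W$,

$$E_n(u)=u+n^{-1/2}Z(u)+R_n(u),\qquad Z(u)=(1-u)\int_0^u\frac{dW(x)}{(1-x)\sqrt{S(x)}}. \tag{2.6}$$

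With universal constants $C_1,C_2,C_3$, the remainder satisfies

$$P\Big(n\sup_{u\le u_1}|R_n(u)|>C_1\Delta^{-1}\log n+x\Big)\le C_2e^{-C_3\Delta^2x},\qquad x>0,$$

whenever $0<\Delta<(1-u_1)S(u_1)$. Note that $EZ^2(u)=v(u)$.

Let $\Omega_n$ be the event that, for all $u,u'\in J_\varepsilon$,

$$\begin{gathered}|R_n(u)|\le C\,\frac{\log n}n,\qquad|Z(u)|\le(1+1/k)\sqrt{2v(u)\log\log n},\\ |Z(u)-Z(u')|\le C\sqrt{(|u-u'|+1/n)\log n},\end{gathered} \tag{2.7}$$

and that the empirical subdistribution functions of the censored and of the uncensored $T_i$ are uniformly within $n^{-1/2}\log n$ of their expectations. By Gaussian concentration, the second inequality in (2.7) fails with probability at most $(\log n)^{-(1+1/k)^2+o(1)}$. For large $C$, the other requirements fail with probability $O(n^{-2})$. Hence

$$P(\Omega_n^c)=o\big((\log n)^{-1-1/k}\big). \tag{2.8}$$

We now work on $\Omega_n$. Let $U_n=F\circ\widehat Q_n$ and $a_n=(\log\log n/n)^{1/2}$. For $t\in J_{\varepsilon/2}$ we have $\widehat Q_n(t)=Q(U_n(t))$ and $E_n(U_n(t)-)\le t\le E_n(U_n(t))$. Therefore

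$$t=U_n(t)+n^{-1/2}Z(U_n(t))+O(\log n/n),\qquad U_n(t)-t=O(a_n). \tag{2.9}$$

Subtracting two such equations, or (2.9) from (2.6), and using (2.7), we obtain

$$\begin{gathered}U_n(t')-U_n(t)=t'-t+O\big(\sqrt{|t'-t|\log n/n}+\log n/n\big),\qquad t,t'\in J_{\varepsilon/2},\\ U_n(E_n(t))=t+O(\log n/n),\qquad t\in J.\end{gathered} \tag{2.10}$$

**An estimator for $\beta<\frac12$.** Let $\overline H_n(x)=n^{-1}\#\{i:T_i\ge x\}$ and $h_0=n^{-1/2}/\log n$. Define

$$p_n(t)=\frac{\widehat Q_n(t+h_0)-\widehat Q_n(t)}{h_0},\qquad\widehat v_n(t)=\frac{(1-t)^2}n\sum_{i=1}^n\frac{\delta_iI_{(T_i\le\widehat Q_n(t))}}{\overline H_n^2(T_i)}.$$

Integration by parts and (2.9) give $\widehat v_n=v+o(1)$ on $J$. With $\alpha=\min(\beta,\frac12)$, (2.10) gives

$$p_n(t)=q(U_n(t))+O(e_n),\qquad e_n=h_0^\alpha+n^{-1/4}\log n, \tag{2.11}$$

on a neighborhood of $J$.

Put $w_n(t)=(1+2/k)(2\widehat v_n(t))^{1/2}a_n$. Let $m_n(t)$ be the average of the largest and the smallest value of $p_n$ on $[t-w_n(t),t+w_n(t)]$.

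By (2.7), this window contains $E_n(t)$. By (2.10) and (2.11), $p_n(E_n(t))=q(t)+O(e_n)$. Moreover, $U_n$ maps the window into an interval of length $(2+o(1))w_n(t)$. Consequently

$$|m_n(t)-q(t)|\le\tfrac12[q]_\alpha\{(2+o(1))w_n(t)\}^\alpha+O(e_n).$$

Set $d_n=n^{-1/4}\log^2n$. For large $n$ and all $t\in J$, it follows that

$$\begin{aligned}|m_n(t)-q(t)|+d_n&\le(1+4/k)\,r_n(t)&&\text{if }\beta<\tfrac12,\\ |m_n(t)-q(t)|&\le d_n&&\text{if }\beta\ge\tfrac12.\end{aligned} \tag{2.12}$$

**An estimator for $\beta\ge\frac12$.** We treat each interval $I$ separately. Its noise level is estimated by

$$s=(1+1/k)\sup_{t\in I}\,p_n(t)\Bigg(\frac{1-t}{\overline H_n\big(\widehat Q_n(t+1/\log n)\big)}\Bigg)^{1/2}.$$

The fraction equals $(1+o(1))/S(U_n(t+1/\log n))$, and $S$ is monotone. So on $\Omega_n$, for large $n$,

$$\Big(1+\frac1{2k}\Big)\sup_{t\in I}\,q(t)\,S\Big(t+\frac1{2\log n}\Big)^{-1/2}\le s\le(1+2/k)\,\sigma_I. \tag{2.13}$$

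In particular $1/k\le s\le2k^2$. Write

$$r(\beta,L)=A^*_\beta L^\gamma\Big(\frac{2\gamma s^2\log n}n\Big)^{\beta\gamma},\qquad\lambda_h=\Big(\frac{2\log h^{-1}}{nh}\Big)^{1/2}.$$

Let $\mathcal H_n$ be the set of integer powers of 2 between $\frac12(\log n/n)^{1/2}$ and $n^{-1/(2k+2)}$. A finite set $\mathcal K\subset\mathcal K_k$ and a number $\theta>0$ will be chosen in Lemma 2.5. Let $\mathcal D$ consist of the members of $\mathcal K$ and their nonzero differences, each divided by its $L^2$ norm.

Consider triples $(g,\beta,L)$ with $\beta\in B_k$ and $1/k\le L\le k$, where $g$ is a function on $J_\varepsilon$ with $|g|\le k$, $[g]_{1/2}\le k$ and $[g]_\beta\le L$. Call such a triple *admissible* if, for all $h\in\mathcal H_n$, $\varphi,\psi\in\mathcal D$ and $t\in I$,

$$|\widehat q_{\varphi,h}(t)-g_{\varphi,h}(t)|\le s\lambda_h \tag{2.14}$$

and

$$|g_{\psi,h}(t)|+|\widehat q_{\varphi,h}(t)-g_{\varphi,h}(t)|\le\sup_{u\in I}|\widehat q_{\psi,h}(u)|+\theta s\lambda_h. \tag{2.15}$$

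Condition (2.14) is the bound suggested by (1.3). Condition (2.15) is what permits sharp adaptation, and its meaning is as follows. The noise can be large on a given deterministic set only if that set contains many separate windows. In that case the noise in every other direction is just as large somewhere on the set, with either prescribed sign.

Define

$$V_n(t)=\inf\{g(t)+(1+1/k)\,r(\beta,L):(g,\beta,L)\text{ admissible}\},\qquad t\in I, \tag{2.16}$$

with $V_n=0$ if no triple is admissible. The triples form a compact set and the conditions are closed, so $V_n$ is measurable. The comparison of pairs of kernel estimators goes back to Lepski (1992). The choice of a point common to many intervals appears in Goldenshluger and Nemirovski (1997).

**LEMMA 2.5.** *One can choose $\mathcal K$ and $\theta$, depending only on $k$, so that the following holds for all large $n$, whatever the data, provided $1/k\le s\le2k^2$. Any two admissible triples satisfy*

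$$\sup_{t\in I}|g_1(t)-g_2(t)|\le(1+1/k)\{r(\beta_1,L_1)+r(\beta_2,L_2)\}.$$

PROOF. Write $r_i=r(\beta_i,L_i)$ and $\gamma_i=1/(2\beta_i+1)$, and assume $r_1\le r_2$. Take $h\in\mathcal H_n$ with $h\le(\log n/n)^{\gamma_2}<2h$. Put $x_i=L_ih^{\beta_i}/(s\lambda_h)$. Then

$$\frac{r_i}{s\lambda_h}=A^*_{\beta_i}\,x_i^{\gamma_i}\Big(\frac{\gamma_i\log n}{\log h^{-1}}\Big)^{\beta_i\gamma_i}. \tag{2.17}$$

The number $x_2$ is bounded away from zero and infinity. Hence there are $c_0>0$ and $M\ge2$, depending only on $k$, such that $r_2\ge c_0s\lambda_h$ and $x_1+x_2\le M$. Let $\eta=c_0/(5k)$ and take $\mathcal K$ from Lemma 2.1. Choose $\theta$ so that $\theta\|K-K'\|\le\eta$ for all $K,K'\in\mathcal K$.

Suppose the assertion fails along a sequence $n\to\infty$, at points $t=t_n$. Let

$$\rho=\max_{\varphi\in\mathcal D}\frac{|\widehat q_{\varphi,h}(t)-(g_2)_{\varphi,h}(t)|}{s\lambda_h}\in[0,1].$$

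Pass to a subsequence along which $\beta_2$ tends to some $\beta$ and $x_1,x_2,\rho$ converge. We denote the last three limits by the same letters, and write $A=A_\beta^*$ and $b=b_\beta$.

If the limit $x_1$ is positive, then $h^{\beta_1-\beta_2}$ stays bounded away from zero and infinity, so $\beta_1\to\beta$. Whether $x_1$ is positive or zero, (2.17) and Lemma 2.1 therefore give $r_i/(s\lambda_h)\to Ax_i^\gamma$. In particular $x_1\le x_2$. Likewise, by (2.1),

$$\limsup\ \sup_I|(g_i)_{K,h}-g_i|/(s\lambda_h)\le x_i\,b(K),\qquad K\in\mathcal K.$$

Let $\Delta=\limsup|g_1(t)-g_2(t)|/(s\lambda_h)$. By our supposition,

$$\Delta\ge A(x_1^\gamma+x_2^\gamma)+5\eta. \tag{2.18}$$

We bound $\Delta$ in two ways. First, (2.14) for $g_1$ and the definition of $\rho$ give

$$\limsup|(g_1-g_2)_{K,h}(t)|/(s\lambda_h)\le(1+\rho)\|K\|,\qquad K\in\mathcal K. \tag{2.19}$$

Thus $\Delta\le(x_1+x_2)b(K)+(1+\rho)\|K\|$, and by (2.2),

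$$\Delta\le A(x_1+x_2)^\gamma(1+\rho)^{1-\gamma}+\eta. \tag{2.20}$$

Second, let $K,K'\in\mathcal K$. Condition (2.14) for $g_1$ gives

$$\limsup\ \sup_I|\widehat q_{K-K',h}|/(s\lambda_h)\le x_1\{b(K)+b(K')\}+\|K-K'\|.$$

Condition (2.15) for $g_2$ then gives

$$\limsup|(g_2)_{K-K',h}(t)|/(s\lambda_h)\le x_1\{b(K)+b(K')\}+(1-\rho)(\|K\|+\|K'\|)+\eta.$$

Pass from $g_2(t)$ to $g_1(t)$ through $(g_2)_{K,h}(t)$, $(g_2)_{K',h}(t)$ and $(g_1)_{K',h}(t)$, using (2.19) for $K'$. The result is

$$\Delta\le\{(x_1+x_2)b(K)+(1-\rho)\|K\|\}+2\{x_1b(K')+\|K'\|\}+\eta.$$

By (2.2),

$$\Delta\le A(x_1+x_2)^\gamma(1-\rho)^{1-\gamma}+2Ax_1^\gamma+4\eta. \tag{2.21}$$

Comparing (2.20) and (2.21) with (2.18), we find that for both signs

$$(x_1+x_2)^\gamma(1\pm\rho)^{1-\gamma}>x_2^\gamma\pm x_1^\gamma\ge0.$$

Raise these inequalities to the power $p=1/(1-\gamma)$ and add:

$$2(x_1+x_2)^{\gamma p}>(x_2^\gamma+x_1^\gamma)^p+(x_2^\gamma-x_1^\gamma)^p. \tag{2.22}$$

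Since $\beta\ge\frac12$, we have $1<p\le2$, with conjugate exponent $p'=1/\gamma$. In this range the inequality of Clarkson (1936) states that

$$(|y+z|^{p'}+|y-z|^{p'})^{1/p'}\le2^{1/p'}(|y|^p+|z|^p)^{1/p}.$$

With $y=(x_2^\gamma+x_1^\gamma)/2$ and $z=(x_2^\gamma-x_1^\gamma)/2$, this is the negation of (2.22). □

**LEMMA 2.6.** *For a $k$-regular quadruple with $\beta\ge\frac12$, the probability that $\Omega_n$ occurs and $(q,\beta,L)$ is not admissible is $O(n^{-c})$ for some $c>0$.*

PROOF. We first linearize. Fix $h\in\mathcal H_n$ and let the members of $\mathcal D$ vanish outside $[-R,R]$. Uniformly in $h$, we have $a_n=o(h)$, $\lambda_h\to0$ and $\log h^{-1}\asymp\log n$. The measure $d\widehat Q_n$ is the image of Lebesgue measure under $\widehat F_n$. So on $\Omega_n$,

$$\widehat q_{\varphi,h}(t)=\frac1h\int\varphi\Big(\frac{E_n(u)-t}h\Big)q(u)\,du,$$

and only $|u-t|\le(R+1)h$ contributes. Put $\tau=U_n(t)$. For these $u$, (2.6) and (2.9) give

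$$\frac{E_n(u)-t}h=\frac{u-\tau}h+\frac{Z(u)-Z(\tau)}{h\sqrt n}+O(\lambda_h^2),$$

and the middle term is $O(\lambda_h)$ by (2.7). Taylor's formula, $q(u)=q(t)+O(\sqrt h)$ and $\int\varphi'=0$ yield

$$\widehat q_{\varphi,h}(t)=q_{\varphi,h}(\tau)+\frac{q(t)}{h^2\sqrt n}\int\varphi'\Big(\frac{u-\tau}h\Big)Z(u)\,du+o(\lambda_h).$$

We may replace $\tau$ by $t$. Indeed, $[q]_{1/2}\le k$ implies $q_{\varphi,h}'=O(h^{-1/2})$, so the first term changes by $O(a_nh^{-1/2})=o(\lambda_h)$. By (2.7), the second changes by $O(\lambda_h\sqrt{a_n/h})=o(\lambda_h)$.

Integrate by parts, using $dZ=S^{-1/2}dW-Z\,du/(1-u)$. The drift contributes $O(a_n)=o(\lambda_h)$. With $l=(2\log h^{-1})^{1/2}$, we obtain on $\Omega_n$, uniformly in $t\in I$, $\varphi\in\mathcal D$ and $h\in\mathcal H_n$,

$$\frac{\widehat q_{\varphi,h}(t)-q_{\varphi,h}(t)}{\lambda_h}=\frac{\xi_\varphi(t)}l+o(1),\qquad\xi_\varphi(t)=-\frac{q(t)}{\sqrt h}\int\varphi\Big(\frac{u-t}h\Big)\frac{dW(u)}{\sqrt{S(u)}}. \tag{2.23}$$

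The process $\xi_\varphi$ is centered Gaussian, and its values at points more than $2Rh$ apart are independent. Also $E(\xi_\varphi(t)-\xi_\varphi(t'))^2\le C|t-t'|/h$, so the expected supremum of $|\xi_\varphi|$ over an interval of length $h$ is bounded.

Fix $\kappa>0$. Suppose a deterministic set $B\subset I$ meets $N$ of the intervals $[ih,(i+1)h)$, and that the standard deviations on $B$ are at most $\bar\sigma$, a bounded number. Gaussian concentration and a union bound give

$$\sup_B|\xi_\varphi|\le\bar\sigma\sqrt{2\log N}+\kappa l \tag{2.24}$$

outside an event of probability $O(n^{-c})$. Take $B=I$. Then $N\le1/h$, and the standard deviation of $\xi_\varphi(t)$ is at most $q(t)S(t+Rh)^{-1/2}$. For small $\kappa$, (2.13), (2.23) and (2.24) prove (2.14) for $g=q$.

Next we claim the following. For every nonempty deterministic $B\subset I$, all deterministic signs $\epsilon(t)=\pm1$ and all $\varphi,\psi\in\mathcal D$,

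$$\sup_B|\xi_\varphi|\le\sup_B\epsilon\,\xi_\psi+C\kappa l \tag{2.25}$$

outside an event of probability $O(n^{-c})$. The bounds are uniform in $B$ and $\epsilon$, and $C$ does not depend on $\kappa$.

Since $[q]_{1/2}\le k$ and $S$ is monotone, $J_\varepsilon$ can be cut into a bounded number of intervals on each of which $q$ and $S^{-1/2}$ vary by at most $\kappa$. The points within $Rh$ of a cut meet a bounded number of grid intervals. By (2.24), $|\xi_\varphi|$ and $|\xi_\psi|$ are at most $2\kappa l$ there.

It therefore suffices to prove (2.25) when the windows of all points of $B$ lie in one interval of the partition. All the standard deviations then equal $\sigma_*+O(\kappa)$ for a single number $\sigma_*$. By (2.24), the left side of (2.25) is at most $\sigma_*\sqrt{2\log N}+C\kappa l$.

On the other hand, $B$ contains $N'\ge\max(1,cN)$ points with disjoint windows. The maximum of $N'$ independent standard normal variables has mean at least $\sqrt{2\log N}-C$. By concentration, it exceeds $\sqrt{2\log N}-\kappa l$ outside an event of probability $O(n^{-c})$. Hence $\sup_B\epsilon\xi_\psi\ge\sigma_*\sqrt{2\log N}-C\kappa l$, which proves (2.25).

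To obtain (2.15), let $\mu=\sup_I|q_{\psi,h}|$ and let $\epsilon$ be the sign of $q_{\psi,h}$, with $\epsilon=1$ at zeros. Apply (2.25) to the sets

$$B^{(j)}=\{t\in I:|q_{\psi,h}(t)|>\mu-j\kappa\lambda_h\},\qquad1\le j\le j_1=\lceil4k^2/\kappa\rceil,$$

and put $B^{(0)}=\varnothing$. For $t\in B^{(j)}\setminus B^{(j-1)}$, the left side of (2.15) is at most

$$\mu-(j-1)\kappa\lambda_h+\lambda_h\Big(l^{-1}\sup_{B^{(j)}}\epsilon\xi_\psi+C\kappa+o(1)\Big),$$

whereas

$$\sup_I|\widehat q_{\psi,h}|\ge\mu-j\kappa\lambda_h+\lambda_h\Big(l^{-1}\sup_{B^{(j)}}\epsilon\xi_\psi-o(1)\Big).$$

So (2.15) holds at $t$ once $(C+2)\kappa\le\theta/k$. For $t\notin B^{(j_1)}$, (2.14) bounds the left side of (2.15) by

$$\mu-4k^2\lambda_h+s\lambda_h\le\mu-s\lambda_h\le\sup_I|\widehat q_{\psi,h}|.$$

There are $O(\log n)$ choices of $(h,\varphi,\psi,j)$, and a union bound completes the proof. □

PROOF OF PROPOSITION 2.4. Let $\widehat q_{n,k}(t)$ be the point of $[m_n(t)-d_n,\,m_n(t)+d_n]$ nearest to $V_n(t)$. For $\beta<\frac12$, the assertion follows from (2.8) and (2.12).

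Let $\beta\ge\frac12$. By (2.8) and Lemma 2.6, we may assume that $\Omega_n$ occurs and that $(q,\beta,L)$ is admissible on each $I$. Then (2.16) gives $V_n\le q+(1+1/k)r(\beta,L)$, and Lemma 2.5 gives $V_n\ge q-(1+1/k)r(\beta,L)$. By (2.12), $q(t)$ lies in the interval onto which we project, so the projection does not increase the error. Finally, (2.13) gives $(1+1/k)r(\beta,L)\le(1+4/k)r^*_{n,k}(t)$. □

REMARK. There is no conflict with the result of Lepski (1992). Our exceptional probabilities are summable along geometric sequences, which is all that almost sure convergence needs. They are too large to control moments of the error at a smoother $q$.

## 3. Lower bounds for arbitrary estimators

The affinity of two probability measures is $\int\min(dP_+,dP_-)$. It equals the least sum of the two error probabilities of a test between them.

**LEMMA 3.1.** *Let $dP_\pm=(1\pm\ell)\,dP$ be probability measures, with $\|\ell\|_\infty\le\frac12$, and put $x^2=n\int\ell^2dP$. Then the affinity of $P_+^n$ and $P_-^n$ is at least*

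$$\exp\{-\tfrac12x^2-\|\ell\|_\infty x^2-x\}.$$

PROOF. Let $\ell_i$ be the value of $\ell$ at the $i$th observation. The affinity is the expectation under $P^n$ of

$$\exp\Big\{\tfrac12\sum\log(1-\ell_i^2)-\Big|\sum\operatorname{artanh}\ell_i\Big|\Big\}.$$

Apply Jensen's inequality, together with $-\log(1-\ell^2)\le\ell^2(1+|\ell|)$, $|\operatorname{artanh}\ell-\ell|\le|\ell|^3/2$ and $E|\sum\ell_i|\le x$. □

PROOF OF THEOREM 2.3. Let $D_n(q)=\sup_J|\widetilde q_n-q|/r_n$, with $r_n^*$ in place of $r_n$ for part (ii). Put

$$O_{N,\eta}=\{q\in\Theta:P_q(D_n(q)>1-3\eta\text{ for some }n\ge N)>1-\eta\}.$$

Suppose $q_j\to q$ in $\Theta$. For each fixed $n$, the normalizing functions converge uniformly. By Scheffé's theorem, the laws of any finite number of observations converge in total variation. Fatou's lemma now shows that $O_{N,\eta}$ is open.

On $\bigcap_NO_{N,1/N}$ we have $\limsup D_n(q)\ge1$ almost surely. It remains to show that $O_{N,\eta}$ is dense for each $N$ and each small $\eta$.

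Smooth functions $q_0$ with $[q_0]_\beta<L$ are dense in $\Theta$: dilate slightly about $\frac12$, then mollify. Fix such a $q_0$ and an interior point $t_0$ of $J$, and put $L'=(1-\eta)L$. We shall find members of $O_{N,\eta}$ arbitrarily close to $q_0$. Below, $F_0$, $Q_0$, $P_0$, $\sigma$ and $v$ refer to $q_0$.

*Part* (i), $\beta\ge\frac12$. We use separated bumps, as in Korostelev (1993). If $\beta$ is an integer, first change $q_0^{(\beta)}$ on a short interval so that it vanishes near $t_0$. This can be done keeping $q_0$ smooth and $[q_0]_\beta<L$, with an arbitrarily small uniform change in $q_0$.

By Lemma 2.1, there is a smooth $\psi$, supported in some $[-R,R]$, with

$$\int\psi=0,\qquad[\psi]_\beta\le1,\qquad\|\psi\|\le1,\qquad\psi(0)\ge(1-\eta)A_\beta.$$

Define $h$ by $nL^2h^{2\beta+1}=2\gamma\sigma^2(t_0)\log n$. Let $\nu=\lfloor1/(h\log n)\rfloor=n^{\gamma+o(1)}$ and $t_i=t_0+iDh$, where $D>2R$ is a large constant. For $\epsilon\in\{-1,1\}^\nu$, set

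$$q_\epsilon(t)=q_0(t)+L'h^\beta\sum_{i=1}^\nu\epsilon_i\,\psi\Big(\frac{t-t_i}h\Big).$$

For large $D$, the perturbation has seminorm at most $L'$, and $q_\epsilon\in\Theta$ for large $n$. The latter is immediate for integer $\beta$. For other $\beta$, the contribution of $q_0$ to the quotient in (1.4) is $o(1)$ at distances below $\sqrt h$, and that of the perturbation is $o(1)$ at larger distances.

Since $\int\psi=0$, the lifetime distribution function equals $F_0$ outside the cells $C_i=Q_0([t_i-Rh,t_i+Rh])$. Hence $P(T_1\in C_i)$ does not depend on $\epsilon$, and the law of an observation in $C_i$ depends only on $\epsilon_i$.

Within a cell, the distribution function changes by $O(h^{\beta+1})$. The likelihood ratio with respect to $P_0$ of an observation $(T,\delta)$ in $C_i$, with $u=F_0(T)$, is therefore

$$1-\epsilon_i\,\delta\,\Big\{\frac{L'h^\beta}{q_0(t_0)}\psi\Big(\frac{u-t_i}h\Big)+o(h^\beta)\Big\}+O(h^{\beta+1}). \tag{3.1}$$

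Under $P_0$, the uncensored values of $u$ have subdensity $S(u)$.

Condition on which observations fall in which cells. With probability tending to 1, all the cell counts are $1+o(1)$ times their means. Apply Lemma 3.1 to the two conditional laws in one cell, with $P$ their average. By (3.1), $\|\ell\|_\infty\to0$ and

$$\frac{x^2}2\le(1+o(1))\frac{nL'^2h^{2\beta+1}}{2\sigma^2(t_0)}=(1+o(1))(1-\eta)^2\gamma\log n. \tag{3.2}$$

So each cell has affinity at least $n^{-(1-\eta)\gamma}$ for large $n$.

Give $\epsilon$ the uniform distribution. The cells are conditionally independent. Thus the probability that any rule finds all the signs is at most

$$\big(1-\tfrac12n^{-(1-\eta)\gamma}\big)^\nu+o(1)\to0.$$

Apply this to the rule that estimates $\epsilon_i$ by the sign of $\widetilde q_n(t_i)-q_0(t_i)$. For some $\epsilon$, with probability tending to 1 under $q_\epsilon$, the error at some $t_i$ is at least

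$$L'h^\beta\psi(0)\ge(1-o(1))(1-\eta)^2r_n(t_i).$$

Hence $q_\epsilon\in O_{N,\eta}$ for large $n$, and $q_\epsilon\to q_0$.

*Part* (ii). Here we hide a single bump, as in the testing problem of Lepski and Tsybakov (2000). Choose $\psi$ as above, but with $[\psi]^*_\beta\le1$ and $\psi(0)\ge(1-\eta)A^*_\beta$. Then $|\psi^{(\beta)}-c_1|\le1$ for a constant $c_1$, and $|c_1|\le1$ because $\psi$ has compact support. Modify $q_0$ as before, now so that $q_0^{(\beta)}=-c_1L'$ near $t_0$. For large $n$, the functions

$$q^{[i]}(t)=q_0(t)+L'h^\beta\psi\Big(\frac{t-t_i}h\Big),\qquad1\le i\le\nu,$$

belong to $\Theta$.

Let $\Lambda_i$ be the likelihood ratio of the sample under $q^{[i]}$ with respect to $q_0$. Condition on the allocation to cells as before. Under $q_0$, the $\Lambda_i$ are then independent with mean 1. By (3.1), under $q^{[i]}$ the mean of $\log\Lambda_i$ is bounded by the right side of (3.2), and its variance is $O(\log n)$.

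Put $\Lambda_i'=\Lambda_iI(\Lambda_i\le n^{(1-\eta)\gamma})$. Chebyshev's inequality under $q^{[i]}$ gives $E_0\Lambda'_i\to1$, uniformly in $i$. Also

$$\operatorname{Var}_0\Big(\nu^{-1}\sum\Lambda_i'\Big)\le n^{(1-\eta)\gamma}/\nu\to0.$$

So $\nu^{-1}\sum\Lambda_i\to1$ in $L^1$. In other words, the total variation distance between $P_0^n$ and the average of the $\nu$ alternative laws tends to zero.

By hypothesis, there are $\zeta_n\to0$ such that the event $\{\sup_J|\widetilde q_n-q_0|\le\zeta_nh^\beta\}$ has probability tending to 1 under $q_0$. The same then holds under $q^{[i]}$ for some $i=i(n)$. On this event, the error at $t_i$ is at least $(1-o(1))(1-\eta)^2r^*_n(t_i)$. Hence $q^{[i]}\in O_{N,\eta}$ for large $n$.

*Part* (i), $\beta<\frac12$. One sample size no longer suffices, and we accumulate errors over many. The necessity of an iterated logarithm in sequential problems goes back to Farrell (1964); see also Duchi and Haque (2024). Put

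$$n_j=\lceil\exp(j^{1+\eta})\rceil,\qquad z_j=(1-\eta)\Big(\frac{2v(t_0)\log\log n_j}{n_j}\Big)^{1/2},\qquad t_j=t_0+10z_j.$$

We use the indices $j\ge j_0$. All $o(1)$ terms below tend to zero as $j_0\to\infty$, uniformly in $j\ge j_0$.

Let $\Psi$ be the odd function that equals $x/2$ on $[0,1]$ and $(3-x)_+/4$ on $[1,\infty)$. Define

$$q_*(t)=q_0(t)+L'\sum_{j\ge j_0}(2z_j)^\beta\,\Psi\Big(\frac{t-t_j}{z_j}\Big).$$

We have $|\Psi(x)-\Psi(y)|\le\min(|x-y|/2,1)\le(|x-y|/2)^\beta$ and $|\Psi|\le\frac12$. Moreover, the support of the $j$th term is at distance at least $2z_j$ from all later supports. So the perturbation has seminorm at most $L'$, and it is uniformly small. Separating short and long distances as before gives

$$[q_*]_\beta\le\max(L',[q_0]_\beta)+o(1).$$

Let $F_*$, $Q_*$ and $P_*$ correspond to $q_*$.

We next construct a family that translates $q_*$ near $t_0$. Let $w$ be smooth on $[0,1]$, with $w(0)=0$ and $w(u)=1/(1-u)$ near $t_0$. Put $\chi(u)=(1-u)w(u)$ and $\Phi_y(u)=u+y\chi(u)$. For small $y$, the distribution function $\Phi_y\circ F_*$ has quantile density

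$$q^y=(q_*\circ\Phi_y^{-1})\,(\Phi_y^{-1})'.$$

Thus $q^y(t)=q_*(t-y)$ near $t_0$, and $[q^y]_\beta\le[q_*]_\beta+O(|y|)$. For large $j_0$ and $|y|\le2z_{j_0}$, the functions $q^y$ belong to $\Theta$ and are as close to $q_0$ as we wish.

Let $P^{[y]}$ be the law of one observation under $q^y$. With $u=F_*(T)$,

$$dP^{[y]}/dP_*=1+y\ell,\qquad\ell=\delta\chi'(u)-(1-\delta)w(u),$$

and $\ell$ is bounded. Write $S_*=1-G\circ Q_*$. Since $\chi'^2=(1-u)^2w'^2-((1-u)w^2)'$, integration by parts gives

$$\int\ell^2dP_*=\int_0^1\chi'^2S_*\,du-\int_0^1(1-u)w^2\,dS_*=\int_0^1(1-u)^2w'^2S_*\,du. \tag{3.3}$$

Consider the last integral with $S$ in place of $S_*$, under the constraints $w(0)=0$ and $w(t_0)=1/(1-t_0)$. It equals $1/v(t_0)$ when $w'$ is proportional to $I_{(u\le t_0)}/((1-u)^2S(u))$. This function can be approximated in the Sobolev space $H^1$ by functions $w$ of the kind required above. Also $S_*\to S$ uniformly as $j_0\to\infty$. We may therefore fix $w$ so that (3.3) is at most $(1+\eta/2)/v(t_0)$ for large $j_0$.

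Apply Lemma 3.1 with $P=P^{[y]}$, $P_\pm=P^{[y\pm z_j]}$ and $n=n_j$. Here

$$x^2/2\le(1-\eta)^2(1+\eta)^2\log j=(1-\eta^2)^2\log j.$$

So for large $j_0$ the affinity is at least $1/j$. The same bound holds for any smaller sample.

For $n_{j-1}$ observations, on the other hand, the laws under $q^y$ and $q^{y\pm z_j}$ are within $\omega_j=Cz_j\sqrt{n_{j-1}}$ in total variation, by the usual Hellinger bound. Note that $\sum\omega_j<\infty$.

We now choose signs $\epsilon_j$ recursively, putting $y_{j_0-1}=0$ and $y_j=y_{j-1}+\epsilon_jz_j$. Let $\tau_j=t_j+y_{j-1}$. Let $\widehat\epsilon_j=1$ if $\widetilde q_{n_j}(\tau_j)<q_0(t_j)$, and $\widehat\epsilon_j=-1$ otherwise. Put

$$\mathcal E_j=\{\widehat\epsilon_i=\epsilon_i\text{ for }j_0\le i\le j\},$$

and let $\pi_j$ be the probability of $\mathcal E_j$ under $q^{y_j}$, with $\pi_{j_0-1}=1$.

Suppose the signs before $\epsilon_j$ have been chosen. The event $\mathcal E_{j-1}$ depends only on the first $n_{j-1}$ observations. Under each of the two parameters $y_{j-1}\pm z_j$, it has probability at most $\pi_{j-1}+\omega_j$. The minimum of the two laws of these observations gives it mass at least $\pi_{j-1}-2\omega_j$. The remaining $n_j-n_{j-1}$ observations are independent of them and have affinity at least $1/j$.

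Hence the two probabilities that $\mathcal E_{j-1}$ occurs and $\widehat\epsilon_j$ is wrong add up to at least $(\pi_{j-1}-2\omega_j)/j$. For one of the two choices of $\epsilon_j$, therefore,

$$\pi_j\le\Big(1-\frac1{2j}\Big)\pi_{j-1}+2\omega_j.$$

Make that choice at every step. Then $\pi_j\to0$ as $j\to\infty$.

Let $y=\lim y_j$. Since $|y-y_j|\le2z_{j+1}$, the probability of $\mathcal E_j$ under $q^y$ is at most $\pi_j+O(\omega_{j+1})$, which tends to zero. So under $q^y$, almost surely some $\widehat\epsilon_j$ is wrong. Finally,

$$q^y(\tau_j)=q_*\big(t_j-(1+o(1))\epsilon_jz_j\big)=q_0(t_j)-(1+o(1))\,\epsilon_j\,\tfrac12L'(2z_j)^\beta.$$

A wrong $\widehat\epsilon_j$ therefore forces

$$D_{n_j}(q^y)\ge(1-o(1))(1-\eta)^{1+\beta}>1-3\eta.$$

Thus $q^y\in O_{N,\eta}$ for large $j_0$. This completes the proof. □

## REFERENCES

BERTIN, K. (2005). Sharp adaptive estimation in sup-norm for $d$-dimensional Hölder classes. *Math. Methods Statist.* **14** 267–298.

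CHESNEAU, C., DEWAN, I. and DOOSTI, H. (2016). Nonparametric estimation of a quantile density function by wavelet methods. *Comput. Statist. Data Anal.* **94** 161–174.

CLARKSON, J. A. (1936). Uniformly convex spaces. *Trans. Amer. Math. Soc.* **40** 396–414.

DEHEUVELS, P. (1997). Strong laws for local quantile processes. *Ann. Probab.* **25** 2007–2054.

DEHEUVELS, P. and EINMAHL, J. H. J. (2000). Functional limit laws for the increments of Kaplan–Meier product-limit processes and applications. *Ann. Probab.* **28** 1301–1335.

DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

DONOHO, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

DUCHI, J. C. and HAQUE, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

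FARRELL, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

FRANGURIDI, G. (2022). Bias correction and uniform inference for the quantile density function. arXiv:2207.09004.

GAÏFFAS, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77** 782–794.

GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

JACOBSEN, N. and NEUMEYER, N. (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.

KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

KOROSTELEV, A. and NUSSBAUM, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

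LEPSKI, O. V. (1992). On problems of adaptive estimation in white Gaussian noise. In *Topics in Nonparametric Estimation. Adv. Soviet Math.* **12** 87–106. Amer. Math. Soc., Providence, RI.

LEPSKI, O. V. and TSYBAKOV, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117** 17–48.

MAJOR, P. and REJTŐ, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* **16** 1113–1132.

STUTE, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

TSYBAKOV, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.

VIALLON, V. (2007). Functional limit laws for the increments of the quantile process; with applications. *Electron. J. Statist.* **1** 496–518.

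XIANG, X. (1994). A law of the logarithm for kernel quantile density estimators. *Ann. Probab.* **22** 1078–1091.
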